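\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[numbers,sort&compress]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\xcal}{\mathcal{X}}
\newcommand{\ycal}{\mathcal{Y}}
\newcommand{\hcal}{\mathcal{H}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\scal}{\mathcal{S}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\pbb}{\mathbb{P}}
\newcommand{\rbb}{\mathbb{R}}
\newcommand{\rx}{\rho_{\xcal}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\crit}{Crit}

\begin{document}

\title{Stochastic Gradient Descent for Nonconvex Kernel Learning: From Small Gradients to Pointwise Stationarity and the Bayes Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
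\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) with a nonconvex loss in a reproducing kernel Hilbert space is known to make the gradient of the risk small. In infinite dimension this says little about the predictions. We show that for Sobolev kernels, such as the Laplace and Mat\'ern kernels, and for every nonnegative loss with a H\"older continuous derivative, the predictions of unregularized SGD become stationary at the individual inputs. At most times and most inputs, the prediction is either nearly critical for the one-dimensional conditional risk or very large. Under a growth condition, the limiting risk of the last iterate is almost surely at most the average of the worst one-dimensional critical values, and it is the Bayes risk when none of these is spurious. No Polyak-\L{}ojasiewicz inequality, source condition or bound on the iterates is assumed. Two counterexamples mark the limits of this principle. Pointwise stationarity can fail for a universal kernel. In robust regression at a fixed scale, every unbounded loss is consistent, whereas bounded losses such as the Welsch loss are inconsistent for every continuous strictly positive definite kernel.
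\end{abstract}

\section{Introduction}
Nonconvex losses are often chosen for their robustness, and they are usually minimized by stochastic gradient descent (SGD). Lei, Hu, Li and Tang \citep{lei} analyzed unregularized SGD with such losses in a reproducing kernel Hilbert space (RKHS). Using only nonnegativity of the loss and H\"older continuity of its gradient, they proved that the risk converges and that its gradient becomes small. Their motivation was the observation that SGD often generalizes well without regularization or early stopping. To explain this one has to identify the limit of the risk, which they did under a Polyak-\L{}ojasiewicz (PL) inequality. That inequality is essentially finite-dimensional. Even for least squares it requires the nonzero eigenvalues of a compact covariance operator to be bounded away from zero.

The risk is an average over inputs $x$ of one-dimensional functions $C_x$, the conditional risks. One would like SGD to solve these one-dimensional problems as well as a local method can, that is, to make the slope $C_x'(w_t(x))$ small at most $x$. However, the RKHS gradient is a kernel average of this slope, and it is also small when the slope is large and oscillates. Such oscillation cannot be excluded by passing to a limit point, since the iterates are in general unbounded in the RKHS.

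In this paper we prove that oscillation does not occur for Sobolev kernels, whatever the shape of the loss. The infinite-dimensional problem then has no traps beyond those of the one-dimensional problems, provided that a plateau at infinity is counted as a trap. This gives a bound on the limiting risk for general nonconvex losses, and Bayes consistency for many of them. We also show that neither qualification can be dropped. Universality of the kernel does not prevent oscillation, and a plateau can capture SGD even when each conditional risk has a single critical point.

\section{Problem Formulation and Main Results}
Let $\xcal\subset\rbb^d$ be compact, let $\ycal\subset\rbb$ be a Borel set, and let $\rho$ be a Borel probability measure on $\xcal\times\ycal$ with marginal $\rx$. Let $K$ be a Mercer kernel with RKHS $(\hcal_K,\|\cdot\|_K)$, and write $K_x=K(x,\cdot)$ and $\kappa^2=\sup_xK(x,x)$. The kernel is universal if $\hcal_K$ is dense in $C(\xcal)$. For a measurable loss $\ell:\rbb\times\ycal\to[0,\infty)$, the conditional risk, the risk and the Bayes risk are
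\[
C_x(u)=\ebb[\ell(u,y)\mid x],\qquad \ecal(w)=\int C_x(w(x))\,d\rx,\qquad \ecal^*=\int\inf_uC_x(u)\,d\rx .
\]
A prime denotes the derivative in $u$. Given independent examples $(x_t,y_t)$ from $\rho$, SGD is
\begin{equation}\label{sgd}
w_1=0,\qquad w_{t+1}=w_t-\eta_t\,\ell'(w_t(x_t),y_t)K_{x_t}.
\end{equation}
Our first assumption is the setting of \citep{lei}, written for the scalar loss.

\begin{assumption}\label{asm:loss}
We have $\ecal(0)<\infty$, and there are $\alpha\in(0,1]$ and $L>0$ with $|\ell'(u,y)-\ell'(v,y)|\le L|u-v|^\alpha$ for all $u,v,y$. The step sizes are positive, $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^{1+\alpha}<\infty$.
\end{assumption}

The second assumption does not involve the loss or the outputs. Let $H^s$ be the Sobolev space on $\rbb^d$ with norm $\|w\|_s^2=\int(1+|\xi|^2)^s|\hat w(\xi)|^2d\xi$.

\begin{assumption}\label{asm:sob}
For some $s>d/2$, $\hcal_K$ is the space of restrictions to $\xcal$ of functions in $H^s$, with a norm equivalent to the quotient norm. The measure $\rx$ is the sum of an absolutely continuous measure and a discrete measure.
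\end{assumption}

All Mat\'ern kernels, including the Laplace kernel, have this property \citep[Ch.~10]{wendland}. No bound on the density of $\rx$ is needed. The Sobolev structure is used through the following lemma, on which our analysis rests.

\begin{lemma}\label{lem:comp}
Let $s>d/2$, let $\chi:\rbb\to\rbb$ be Lipschitz with compact support, and let $\epsilon>0$. There is $c_\epsilon$ such that for every $w\in H^s$ some $h\in H^s$ satisfies
\[
\|h\|_\infty\le\|\chi\|_\infty,\qquad \|h\|_s\le c_\epsilon(1+\|w\|_s),\qquad \int_\xcal|h(x)-\chi(w(x))|\,dx\le\epsilon .
\]
\end{lemma}

What matters is that the bound is linear in $\|w\|_s$ and does not involve $\|w\|_\infty$. The exact composition has no such bound when $s>3/2$, even for smooth $\chi$, since $\|\chi(\lambda w)\|_s$ can grow like $\lambda^{s-1/2}$.

\subsection{General nonconvex loss functions}
Let $\crit_x=\{u:C_x'(u)=0\}$. A real number is a \emph{critical value} of $C_x$ if it equals $C_x(u)$ for some $u\in\crit_x$, or equals $\lim_nC_x(u_n)$ for some sequence with $|u_n|\to\infty$. Put
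\[
V(x)=\sup\{\text{critical values of }C_x\}.
\]
This function is measurable, being obtained by countably many operations from the values of $C_x$ and $C_x'$ at rational points. We always have $V(x)\ge\inf C_x$, and we call $C_x$ \emph{trap-free} if equality holds.

A nonnegative sequence $a_t$ tends to zero \emph{on average} if $\sum_{t\le T}\eta_ta_t/\sum_{t\le T}\eta_t\to0$. This ratio is the mean of $a_t$ at an index drawn with probability proportional to $\eta_t$, as in the randomized output rule of \citep{ghadimi}.

\begin{theorem}[Pointwise stationarity]\label{thm:main}
Under Assumptions \ref{asm:loss} and \ref{asm:sob}, the following hold almost surely (a.s.).
\begin{enumerate}[(a)]
\item For every $U>0$, $\int_{\{|w_t|\le U\}}C_x'(w_t(x))^2\,d\rx\to0$ on average.
\item For every $\epsilon>0$, $\rx\{x:C_x(w_t(x))>V(x)+\epsilon\}\to0$ on average.
\item If $\lim_{|u|\to\infty}C_x(u)=\infty$ for almost every $x$, then $\rx\{x:\dist(w_t(x),\crit_x)>\epsilon\}\to0$ on average for every $\epsilon>0$.
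\end{enumerate}
\end{theorem}

A condition on the tails turns this into a bound for the last iterate.

\begin{theorem}[Limiting risk]\label{thm:risk}
Let Assumptions \ref{asm:loss} and \ref{asm:sob} hold. Suppose that there are $A>0$ and $b\in L^1(\rx)$ such that, for almost every $x$,
\begin{equation}\label{growth}
C_x(u)\le A\,uC_x'(u)+b(x)\ \text{ for all }u,\qquad \liminf_{|u|\to\infty}uC_x'(u)\ge0 .
\end{equation}
Then a.s.
\[
\lim_{t\to\infty}\ecal(w_t)\le\int V(x)\,d\rx .
\]
In particular, if almost every $C_x$ is trap-free, then $\ecal(w_t)\to\ecal^*$ a.s.
\end{theorem}

\begin{remark}
Condition \eqref{growth} allows any number of local minima. Convex losses satisfy it with $A=1$ and $b(x)=C_x(0)$, and they are trap-free. Local maxima have to be counted in $V$ at this level of generality: if $\ell'(0,y)=0$ for all $y$, then SGD never moves.
\end{remark}

\begin{remark}
On a compact smooth manifold, Lemma \ref{lem:comp} can be applied in finitely many charts and the results glued by a partition of unity. Both theorems therefore hold for Sobolev kernels on the manifold and inputs with a density with respect to volume. This covers the Laplace kernel on a sphere, and hence the ReLU neural tangent kernel, which has the same RKHS \citep{chenxu}.
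\end{remark}

Density of $\hcal_K$ shows that an exact stationary point of $\ecal$ is pointwise stationary. One might therefore expect Theorem \ref{thm:main} to hold for all universal kernels. It does not.

\begin{theorem}[Universality is not enough]\label{thm:univ}
Let $\sum_t\eta_t=\infty$, $\sum_t\eta_t^2<\infty$ and $\epsilon>0$. There are a compact set $\xcal\subset\rbb$, a universal kernel, a loss and a distribution with the following properties. Assumption \ref{asm:loss} holds with $\alpha=1$, the marginal is as in Assumption \ref{asm:sob}, every $C_x$ tends to infinity at $\pm\infty$, and with probability at least $1-\epsilon$
\[
\rx\{x:\dist(w_t(x),\crit_x)\ge1/4\}\ge1/162\qquad\text{for all large }t.
\]
\end{theorem}

The loss in this example has two wells. For a single well with a square integrable location, universality is sufficient. The next statement covers the Gaussian kernel and all marginals.

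\begin{proposition}\label{prop:uni}
Theorems \ref{thm:main} and \ref{thm:risk} remain true if Assumption \ref{asm:sob} is replaced by the following: $K$ is universal, and some $f^*\in L^2(\rx)$ satisfies $C_x'(u)(u-f^*(x))\ge0$ for all $u$ and almost every $x$.
\end{proposition}

\subsection{Robust regression and classification}
Call $\phi\in C^2(\rbb)$ a \emph{residual loss} if it is even, $\phi(0)=0$, $\phi'>0$ on $(0,\infty)$, and $\phi''$ is bounded. A bounded residual loss has a \emph{regular tail} if one of the following holds as $v\to\infty$:
\begin{enumerate}[(T1)]
\item $\phi''(v)\le0$ eventually, and $\phi''(v)/\phi'(v)\to0$;
\item $\phi''(v)=O(e^{-cv})$ for some $c>0$.
\end{enumerate}

\begin{theorem}\label{thm:reg}
Let $\ell(u,y)=\phi(u-y)$ with a residual loss $\phi$ and $\ycal=\rbb$, and let $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.
\begin{enumerate}[(a)]
\item Let $\phi$ be unbounded and $\ebb\phi(y)<\infty$. Suppose that for a measurable $f^*$ the conditional law of $y-f^*(x)$ given $x$ is symmetric and unimodal, possibly a point mass. Suppose also that Assumption \ref{asm:sob} holds, or that $K$ is universal and $f^*\in L^2(\rx)$. Then a.s., for every $\epsilon>0$, $\rx\{|w_t-f^*|>\epsilon\}\to0$ on average.
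\item If in addition $\phi'$ is bounded, $\ebb|y|<\infty$, and $\phi(v)\le Av\phi'(v)$ for some $A$ and all $v$, then $\ecal(w_t)\to\ecal^*$ a.s.
\item Let $\phi$ be bounded with a regular tail, let $\xcal$ be infinite, and let $K$ be any strictly positive definite Mercer kernel. For every $\epsilon\in(0,1)$ there is a distribution with a discrete marginal and noiseless outputs, so that $\ecal^*=0$, for which
\[
\pbb\Big(\liminf_{t\to\infty}\ecal(w_t)\ge(1-\epsilon)\sup\phi\Big)\ge1-\epsilon .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Sobolev kernels are strictly positive definite, and the distribution in Part (c) belongs to the class allowed in Part (a). Thus, for each Sobolev kernel and up to regularity of the tail, SGD is consistent on this class exactly when the loss is unbounded. Consider the family $\phi_p(v)=((1+v^2)^{p/2}-1)/p$ of \citep{barron}, which is nonconvex for $p<1$, with the Cauchy loss $\phi_0(v)=\frac12\log(1+v^2)$. The threshold is $p=0$. Part (a) applies for $0\le p\le1$, and Part (b) for $0<p\le1$ with $A=1/p$. Part (c) applies for all $p<0$, including the Geman--McClure loss, and to the Welsch loss $1-e^{-v^2}$. The target function in Part (c) is unbounded.
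\end{remark}

\begin{corollary}\label{cor:class}
Let $\ycal=\{\pm1\}$ and $\ell(u,y)=-\log\sigma(yu)$, where $\sigma$ is the distribution function of a positive, continuous and even density. Under Assumptions \ref{asm:loss} and \ref{asm:sob}, a.s.
$\int|\sigma(w_t(x))-\pbb(y=1\mid x)|\,d\rx\to0$ on average.
\end{corollary}

The corollary places no condition on the class probabilities. It applies, for example, to the nonconvex likelihood given by the Cauchy distribution function.

\section{Related Work and Discussions}
For convex losses, convergence of the risk of unregularized kernel SGD was studied in \citep{yingzhou,leishiguo}. For general nonconvex losses, the conclusions of \citep{ghadimi,lei} concern the gradient norm and the existence of a limiting risk. We take the descent inequality of \citep{lei} as our starting point.

Global guarantees for nonconvex robust losses have been obtained in three ways. The first treats the loss as a perturbation of least squares. This gives optimal or nearly optimal rates for gradient descent \citep{guohushi} and for the online method \citep{guochristmannshi}, which is the closest work to Theorem \ref{thm:reg}. The bounds of \citep{guochristmannshi} require bounded outputs, a source condition, and a scale parameter that grows polynomially with the sample size. The second analyzes a global minimizer of the empirical risk, for the Welsch loss \citep{fengying} or the Cauchy loss \citep{wen}, and does not address whether an algorithm finds it. The third exploits a gradient that points toward a fixed parameter vector, in well-specified models \citep{mei,foster} or for a single neuron \citep{frei}. Proposition \ref{prop:uni} adapts this last idea. Theorems \ref{thm:main} and \ref{thm:risk} assume no such monotonicity, and we know of no earlier result of their kind for general nonconvex losses.

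Several ingredients are classical. Sequences along which $(1+\|w\|)\|\nabla\ecal(w)\|$ vanishes are the Cerami sequences of critical point theory \citep{cerami}. Testing an equation against bounded functions of its solution is a standard way to get almost everywhere convergence in nonlinear PDE \citep{boccardo}. Optimality under post-processing of the predictor appears as a condition for calibration in \citep{blasiok}. The proof of Lemma \ref{lem:comp} controls first differences by higher differences, in the spirit of Marchaud's inequality \citep[Ch.~2]{devore}.

Our results are asymptotic and give no rates. For losses of logarithmic growth, such as the Cauchy loss, we prove convergence on average and not for the last iterate.

\section{Proofs}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:risk}}
We prove Lemma \ref{lem:comp} first. We then show that SGD produces Cerami sequences, and that Cerami sequences are pointwise stationary.

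\begin{proof}[Proof of Lemma \ref{lem:comp}]
Fix integers $k\ge s$ and $N\ge k$, and a ball $B$ containing all points within distance $1$ of $\xcal$. Let $\Lambda$ be the Lipschitz constant of $\chi$ and $\mathrm{Var}(\chi)$ its total variation. For $v\in\rbb^d$ with $|v|\le1/N$, put
\[
D(x)=|\chi(w(x+v))-\chi(w(x))| .
\]
Let $\Delta_v^k$ be the $k$-th forward difference with step $v$. Since $|e^{i\theta}-1|^k\le2^k|\theta|^s$, Plancherel's theorem gives
\begin{equation}\label{diff}
\|\Delta_v^kw\|_{L^2(\rbb^d)}\le2^k|v|^s\|w\|_s .
\end{equation}

Fix $x$, and let $P$ be the polynomial of degree less than $k$ with $P(j)=w(x+jv)$ for $0\le j<k$. The sequence $w(x+jv)-P(j)$ starts with $k$ zeros and has $k$-th differences $\Delta_v^kw(x+jv)$. Summing $k$ times gives
\[
w(x+jv)-P(j)=\sum_{i=0}^{j-k}\binom{j-1-i}{k-1}\Delta_v^kw(x+iv),
\]
and the coefficients are at most $N^{k-1}$ when $j\le N$. The polynomial $P$ has at most $k$ intervals of monotonicity. Hence $\chi\circ P$ has total variation at most $k\,\mathrm{Var}(\chi)$, however large $P$ is. It follows that
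\[
\sum_{j=0}^{N-1}D(x+jv)\le k\,\mathrm{Var}(\chi)+2\Lambda N^k\sum_{i=0}^{N-1}|\Delta_v^kw(x+iv)| .
\]
For each $j<N$ we have $\int_\xcal D\le\int_BD(x+jv)\,dx$. Integrating over $B$, dividing by $N$, and using \eqref{diff} with the Cauchy--Schwarz inequality, we get
\begin{equation}\label{modulus}
\int_\xcal D(x)\,dx\le\frac{k\,\mathrm{Var}(\chi)|B|}{N}+2^{k+1}\Lambda N^k|B|^{1/2}|v|^s\|w\|_s .
\end{equation}

Choose $N$ so that the first term is at most $\epsilon/2$. Then choose $c\in(0,1/N]$, independently of $w$, so that the second is at most $\epsilon/2$ whenever $|v|\le\delta:=c(1+\|w\|_s)^{-1/s}$. Let $\omega$ be a smooth probability density supported in the unit ball, let $\omega_\delta=\delta^{-d}\omega(\cdot/\delta)$, and set
\[
h=\omega_\delta*(\mathbf 1_B\,\chi\circ w).
\]
Clearly $\|h\|_\infty\le\|\chi\|_\infty$, and averaging \eqref{modulus} over $v$ gives $\int_\xcal|h-\chi\circ w|\le\epsilon$. Finally, $\sup_\xi(1+|\xi|^2)^{s/2}|\hat\omega(\delta\xi)|=O(\delta^{-s})$ for $\delta\le1$. So $\|h\|_s$ is at most a constant multiple of $\delta^{-s}=c^{-s}(1+\|w\|_s)$.
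\end{proof}

We recall \citep[Lemma 1]{lei}: under Assumption \ref{asm:loss}, $|\ell'|^{1+1/\alpha}\le c_0\ell$ with $c_0=(1+\alpha)L^{1/\alpha}/\alpha$. Since $1+\alpha\le2\le1+1/\alpha$, this and Jensen's inequality give
\begin{equation}\label{self}
\max\{|\ell'|^{1+\alpha},|\ell'|^2\}\le1+c_0\ell,\qquad C_x'(u)^2\le1+c_0C_x(u).
\end{equation}
For almost every $x$, $C_x$ is finite and $C_x'$ is $\alpha$-H\"older with constant $L$. For $w,h\in\hcal_K$ we have
\begin{equation}\label{grad}
\langle\nabla\ecal(w),h\rangle_K=\int C_x'(w(x))h(x)\,d\rx,\qquad
\ecal(w+h)\le\ecal(w)+\langle\nabla\ecal(w),h\rangle_K+L\|h\|_\infty^{1+\alpha}.
\end{equation}
Put $\Gamma(w)=(1+\|w\|_K)\|\nabla\ecal(w)\|_K$. A sequence $(f_n)$ in $\hcal_K$ is a \emph{Cerami sequence} if $\sup_n\ecal(f_n)<\infty$ and $\Gamma(f_n)\to0$.

\begin{lemma}\label{lem:dyn}
Let Assumption \ref{asm:loss} hold, and let $K$ be any bounded measurable kernel with a separable RKHS. Then a.s. $\ecal(w_t)$ has a finite limit and $\Gamma(w_t)\to0$ on average. In particular, $(w_t)$ a.s. has a Cerami subsequence.
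\end{lemma}
\begin{proof}
Let $\ebb_t$ denote expectation given the first $t-1$ examples. As in \citep{lei}, \eqref{self} and \eqref{grad} give
\[
\ebb_t\ecal(w_{t+1})\le\ecal(w_t)-\eta_t\|\nabla\ecal(w_t)\|_K^2+L\kappa^{2+2\alpha}\eta_t^{1+\alpha}\big(1+c_0\ecal(w_t)\big).
\]
Hence $\sup_t\ebb\,\ecal(w_t)<\infty$. By the almost supermartingale theorem \citep{robbins}, a.s. $\ecal(w_t)$ converges and $\sum_t\eta_t\|\nabla\ecal(w_t)\|_K^2<\infty$. The martingale
\[
M_T=\sum_{t\le T}\eta_t\big(\ell'(w_t(x_t),y_t)K_{x_t}-\nabla\ecal(w_t)\big)
\]
is bounded in $L^2$ by \eqref{self} and $\sum_t\eta_t^2<\infty$. So $M:=\sup_T\|M_T\|_K$ is a.s. finite.

Put $\tau_T=\sum_{t\le T}\eta_t$ and $R_T=\sum_{t\le T}\eta_t\|\nabla\ecal(w_t)\|_K$. For every fixed $n$,
\[
R_T\le R_n+\tau_T^{1/2}\Big(\sum_{t>n}\eta_t\|\nabla\ecal(w_t)\|_K^2\Big)^{1/2},
\]
so $R_T=o(\tau_T^{1/2})$. Since $\|w_t\|_K\le M+R_T$ for $t\le T$, we obtain $\sum_{t\le T}\eta_t\Gamma(w_t)\le(1+M+R_T)R_T=o(\tau_T)$.
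\end{proof}

\begin{lemma}\label{lem:cerami}
Under Assumptions \ref{asm:loss} and \ref{asm:sob}, every Cerami sequence $(f_n)$ satisfies
\begin{equation}\label{strong}
\int_{\{|f_n|\le U\}}C_x'(f_n(x))^2\,d\rx\to0\qquad\text{for every }U>0.
\end{equation}
\end{lemma}
\begin{proof}
Write $g_n(x)=C_x'(f_n(x))$. By \eqref{self}, $G:=\sup_n\|g_n\|_{L^2(\rx)}<\infty$. We claim that for every compactly supported Lipschitz $\chi$ and every $\psi\in L^2(\rx)$,
\begin{equation}\label{claim}
\int g_n\,\psi\,\chi(f_n)\,d\rx\to0 .
\end{equation}
For fixed $\chi$, the functions $\psi$ satisfying \eqref{claim} form a closed subspace. It is therefore enough to treat indicators of atoms and functions vanishing on all atoms.

Since $\hcal_K$ is dense in $L^2(\rx)$, \eqref{grad} shows that $g_n\to0$ weakly. Hence $g_n\to0$ at each atom, which settles the first case.

For the second case, fix $\epsilon>0$. Extend $f_n$ to $H^s$ with norm $O(\|f_n\|_K)$, and let $h_n$ be given by Lemma \ref{lem:comp}. Multiplication by $\psi\in C_c^\infty(\rbb^d)$ is bounded on $H^s$, so for such $\psi$
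\[
\Big|\int g_n\psi h_n\,d\rx\Big|\le\|\nabla\ecal(f_n)\|_K\|\psi h_n\|_K=O(\Gamma(f_n))\to0 .
\]
The $h_n$ are uniformly bounded, so by density $\int g_n\psi h_n\,d\rx\to0$ for every $\psi\in L^2(\rx)$. Now let $\psi$ vanish on the atoms, and let $p$ be the density of the absolutely continuous part of $\rx$. For every $M>0$, the Cauchy--Schwarz inequality gives
\[
\Big|\int g_n\psi\,(h_n-\chi(f_n))\,d\rx\Big|^2\le G^2\Big(2\|\chi\|_\infty M\epsilon+4\|\chi\|_\infty^2\int_{\{\psi^2p>M\}}\psi^2p\,dx\Big).
\]
Letting $n\to\infty$, then $\epsilon\to0$, and then $M\to\infty$ proves \eqref{claim}.

Let $\zeta:\rbb\to[0,1]$ be Lipschitz, compactly supported and equal to $1$ on $[-U,U]$. For $\theta>0$ and $i\in\mathbb Z$, put $\chi_i(u)=\zeta(u)(1-|u/\theta-i|)_+$. Only finitely many $\chi_i$ are nonzero, and they sum to $\zeta$. By H\"older continuity,
\[
\Big|\zeta(u)C_x'(u)-\sum_iC_x'(i\theta)\chi_i(u)\Big|\le L\theta^\alpha .
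\]
Each function $x\mapsto C_x'(i\theta)$ lies in $L^2(\rx)$. Substitute $u=f_n(x)$, multiply by $g_n$, integrate, and apply \eqref{claim} to each term. This gives $\limsup_n\int\zeta(f_n)g_n^2\,d\rx\le GL\theta^\alpha$, and $\theta$ is arbitrary.
\end{proof}

By \eqref{strong} and a diagonal argument over integers $U$, every Cerami sequence has a subsequence along which
\begin{equation}\label{ae}
\text{for almost every $x$, all finite limit points of $f_n(x)$ belong to $\crit_x$.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $Q(w)$ be any of the three quantities in the theorem, with $w$ in place of $w_t$. It is bounded on each set $\{\ecal\le B\}$, by \eqref{self} in Part (a). Suppose that $Q\to0$ along every Cerami sequence. Then for all $B,\gamma>0$ there is $\delta>0$ such that $\ecal(w)\le B$ and $\Gamma(w)\le\delta$ imply $Q(w)\le\gamma$. Consequently
\[
Q(w)\le\gamma+\delta^{-1}\Gamma(w)\sup_{\{\ecal\le B\}}Q\qquad\text{whenever }\ecal(w)\le B.
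\]
Taking $B\ge\sup_t\ecal(w_t)$, we see that $Q(w_t)\to0$ on average on the event of Lemma \ref{lem:dyn}. So it remains to consider a Cerami sequence $(f_n)$.

Part (a) is then Lemma \ref{lem:cerami}. For the other parts it suffices to prove convergence along a further subsequence of any given subsequence, so we may assume \eqref{ae}. By Markov's inequality, $\rx\{C_x(f_n(x))>M\}\to0$ as $M\to\infty$, uniformly in $n$.

For Part (b), suppose that $V(x)+\epsilon<C_x(f_n(x))\le M$ for infinitely many $n$, at a point $x$ where \eqref{ae} holds. Along a subsequence these values converge, and $f_n(x)$ tends to $\pm\infty$ or to a point of $\crit_x$. This gives a critical value larger than $V(x)$, which is impossible. By dominated convergence, $\rx\{V(x)+\epsilon<C_x(f_n(x))\le M\}\to0$ for every $M$, which proves Part (b).

For Part (c), the set $\{u:C_x(u)\le M,\ \dist(u,\crit_x)\ge\epsilon\}$ is compact. By \eqref{ae} it contains $f_n(x)$ only finitely often, and we conclude in the same way.
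\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
On the event of Lemma \ref{lem:dyn}, choose a Cerami subsequence $(f_n)$ of $(w_t)$ satisfying \eqref{ae}. Put $\Psi_x(u)=C_x(u)-2AuC_x'(u)$. By \eqref{grad},
\[
\int\Psi_x(f_n(x))\,d\rx=\ecal(f_n)-2A\langle\nabla\ecal(f_n),f_n\rangle_K\to\lim_{t\to\infty}\ecal(w_t).
\]
By \eqref{growth}, $\Psi_x(u)\le2b(x)-C_x(u)\le2b(x)$. By Fatou's lemma it is thus enough to show that $\limsup_n\Psi_x(f_n(x))\le V(x)$ almost everywhere.

Fix $x$ and take a subsequence attaining this upper limit, along which $f_n(x)$ and $C_x(f_n(x))$ converge in the extended line. If $f_n(x)\to u\in\rbb$, then $C_x'(u)=0$, and the limit is $C_x(u)\le V(x)$. If $|f_n(x)|\to\infty$ and $C_x(f_n(x))$ has a finite limit, that limit is at most $V(x)$, and the second condition in \eqref{growth} gives the bound. If $C_x(f_n(x))\to\infty$, then $\Psi_x(f_n(x))\to-\infty$. The last assertion follows from $\ecal\ge\ecal^*$.
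\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:uni}]
Assumption \ref{asm:sob} was used only to obtain \eqref{strong}. Let $(f_n)$ be a Cerami sequence and $g_n(x)=C_x'(f_n(x))$. By universality, $g_n\to0$ weakly in $L^2(\rx)$. Since $C_x'(f^*(x))=0$, we have $|g_n|\le L|f_n-f^*|^\alpha$. Together with the sign condition this gives
\[
L^{-1/\alpha}\int|g_n|^{1+1/\alpha}d\rx\le\int g_n(f_n-f^*)\,d\rx=\langle\nabla\ecal(f_n),f_n\rangle_K-\int g_nf^*\,d\rx\to0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:univ}}
Both counterexamples use kernels whose directions become active on widely separated time scales. The next lemma shows that SGD then follows a prescribed chain of local minimizers. Distances between functions are taken in the supremum norm, and the input space may be any measurable space.

\begin{lemma}\label{lem:chain}
Let Assumption \ref{asm:loss} hold with $\alpha=1$, and let $\sup_y|\ell'(0,y)|<\infty$. Let $\scal_1\subset\scal_2\subset\cdots$ be finite-dimensional spaces of bounded measurable functions, and let $\Omega_k\subset\scal_k$ be bounded and open. Suppose that the restriction of $\ecal$ to $\scal_k$ has exactly one critical point $v_k$ in $\overline{\Omega}_k$, and that
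\begin{equation}\label{trap}
v_k\in\Omega_{k+1},\qquad \ecal(v_k)<\min_{\partial\Omega_{k+1}}\ecal\qquad\text{for all }k.
\end{equation}
Let kernels $K_k$ with RKHS $\scal_k$ be chosen successively. Suppose that with probability greater than $1-\epsilon$, SGD with kernel $K_1$ lies in $\Omega_1$ for all large $t$.

Then there are $\delta_k\in(0,2^{-k}]$, each determined before $K_{k+1}$ is chosen, with the following property. If $\|K_{k+1}-K_k\|_\infty\le\delta_k$ for all $k$, then there are $T_1<T_2<\cdots$ such that, with probability at least $1-\epsilon$, SGD with kernel $K=\lim_kK_k$ satisfies
\[
\dist(w_t,\Omega_k)\le2^{1-k}\qquad\text{for all $k$ and all }T_k\le t\le T_{k+1}.
\]
\end{lemma}
\begin{proof}
All kernels involved are bounded by $\bar\kappa^2:=\|K_1\|_\infty+1$. Let $w^k_t$ be SGD with kernel $K_k$, all runs using the same examples. Since $\ell'$ is Lipschitz and $\ell'(0,y)$ is bounded, induction on $t$ in \eqref{sgd} gives deterministic constants $c_T$ such that the runs $w,\tilde w$ for any two kernels $K,\tilde K$ bounded by $\bar\kappa^2$ satisfy
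\begin{equation}\label{cont}
\max_{t\le T}\|w_t-\tilde w_t\|_\infty\le c_T\|K-\tilde K\|_\infty .
\end{equation}
Choose $T_1$ and $\epsilon'>0$ such that $A_1=\{w^1_t\in\Omega_1\text{ for all }t\ge T_1\}$ has probability at least $1-\epsilon+\epsilon'$. Suppose that $K_k$, $T_k$ and an event $A_k$ are given, with $w_t^k\in\Omega_k$ for all $t\ge T_k$ on $A_k$.

\emph{Step 1: staying in $\Omega_{k+1}$.} Put $4\gamma=\min_{\partial\Omega_{k+1}}\ecal-\ecal(v_k)$. Choose $r>0$ such that the ball $B$ of radius $2r$ about $v_k$ in $\scal_{k+1}$ lies in $\Omega_{k+1}$ and $\ecal\le\ecal(v_k)+\gamma$ on $B$. Let $G$ bound $|\ell'(w(x),y)|$ for $w\in\overline\Omega_{k+1}$. Consider SGD with any kernel bounded by $\bar\kappa^2$ whose RKHS is $\scal_{k+1}$. While $w_t\in\Omega_{k+1}$, the step has length at most $\eta_t\bar\kappa^2G$, and \eqref{grad} gives
\[
\ecal(w_{t+1})\le\ecal(w_t)+\eta_tD_t+L\bar\kappa^4G^2\eta_t^2,
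\]
where $D_t=\langle\nabla\ecal(w_t),\nabla\ecal(w_t)-\ell'(w_t(x_t),y_t)K_{x_t}\rangle$ is a martingale difference bounded by $2\bar\kappa^2G^2$.

Take $T\ge T_k$ so large that $L\bar\kappa^4G^2\sum_{t\ge T}\eta_t^2\le\gamma$ and $\bar\kappa^2G^2\eta_t\le\gamma$ for $t\ge T$. Suppose that the run is in $B$ at a stopping time $\nu\ge T$ and later leaves $\Omega_{k+1}$. Just before the first exit, its risk is at least $\min_{\partial\Omega_{k+1}}\ecal-\gamma$. So the sum of $\eta_tD_t$ started at $\nu$ reaches $\gamma$ before the exit. By Doob's inequality this has probability at most $4\bar\kappa^4G^4\gamma^{-2}\sum_{t\ge T}\eta_t^2$. Increase $T$ until this is at most $2^{-k-1}\epsilon'$. The choice of $T$ does not depend on the kernel.

\emph{Step 2: entering $B$.} Let $\nu=\min\{t\ge T:\|w^k_t-v_k\|_\infty<r\}$. By Lemma \ref{lem:dyn} and compactness of $\overline\Omega_k$, $\nu$ is a.s. finite on $A_k$. Choose $T_{k+1}>T$ with $\pbb(A_k\cap\{\nu>T_{k+1}\})\le2^{-k-1}\epsilon'$. Using \eqref{cont}, choose $\delta_k\le 2^{-k}$ so that
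\[
\|w_t^{k+1}-w_t^k\|_\infty\le\min\{r,2^{-k}\}\qquad\text{for }t\le T_{k+1}.
\]
Then $w^{k+1}_\nu\in B$ whenever $\nu\le T_{k+1}$. Let $A_{k+1}$ be the part of $A_k$ on which $\nu\le T_{k+1}$ and $w_t^{k+1}\in\Omega_{k+1}$ for all $t\ge\nu$. By Step 1, $\pbb(A_k\setminus A_{k+1})\le2^{-k}\epsilon'$.

The intersection of the $A_k$ has probability at least $1-\epsilon$. By \eqref{cont}, $w_t=\lim_jw_t^j$, so $\|w_t-w_t^k\|_\infty\le\sum_{j\ge k}2^{-j}$ for $t\le T_{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:univ}]
\emph{The learning problem.} Let $\xcal_1\subset[0,1]$ be a Cantor set of positive Lebesgue measure, obtained by repeatedly replacing each interval by $18$ disjoint closed subintervals, all intervals of one generation having equal length. Under normalized Lebesgue measure on $\xcal_1$, the digits of a point are independent and uniform. Let $\xi_n$ be a function of the $n$-th digit that takes each of the values $\pm1/\sqrt2$ on eight digits and each of $\pm\sqrt5$ on one digit. The $\xi_n$ are independent and symmetric, with $\ebb\xi_n^2=1$ and $\ebb\xi_n^4=3$.

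Let $\xcal_2=\{3\}\cup\{3\pm1/j:j\ge1\}$ and $\xcal=\xcal_1\cup\xcal_2$. Group the pairs $3\pm1/j$ into consecutive finite blocks $J_1,J_2,\ldots$. Give $\xcal_1$ weight $1$, and spread a weight $a_n$ evenly over the points of $J_n$. Here $a_1=4$, while $a_{n+1}\in(0,a_n/2]$ and the block sizes are chosen below. Dividing by the total weight $Z\le9$ defines $\rx$. The output is $0$ on $\xcal_1\cup\{3\}$ and $\pm2$ at $3\pm1/j$. Set
\[
\ell(u,\pm2)=\tfrac12(u\mp2)^2,\qquad \ell(u,0)=W(u),
\]
where $W(u)=\frac14(u^2-3)^2$ on $[-10,10]$, extended as a $C^2$ function with constant second derivative outside. Then $-3\le W''\le297$, and the critical points of $W$ are $0$ and $\pm\sqrt3$.

\emph{The spaces.} Let $e_n$ equal $\xi_n$ on $\xcal_1$, equal $\pm1$ at the points $3\pm1/j$ of $J_n$, and vanish elsewhere. Start from $\scal_1=\mathrm{span}\{e_1\}$. For $n=1,2,\ldots$ make the following enlargements in order.
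\begin{enumerate}[(i)]
\item Add $\mathbf 1_{\xcal_2}$ and all functions $h$ of $\xi_1,\ldots,\xi_{n-1}$ on $\xcal_1$, extended by zero.
\item Add $e_{n+1}$.
\item For one pair of $J_n$ at a time, add the indicators of its two points. We say that the pair is released.
\end{enumerate}
This defines $\scal_1\subset\scal_2\subset\cdots$, except that we also want the union to be dense. For this purpose, in (i) we allow $h$ to be any function of the first $n-1$ digits. The union then consists of all locally constant functions, and is dense in $C(\xcal)$.

In round $n$, a function is $h+\theta_1e_n+\theta_2e_{n+1}+c\mathbf 1_{\xcal_2}$ away from the released points. We use $\theta=(\theta_1,\theta_2)$, $h$, $c$ and the residuals at the released points as coordinates. An unreleased pair of weight $m$ in $J_n$ contributes $\frac m2(c^2+(\theta_1-2)^2)$ to $Z\ecal$, and similarly for later blocks. The variable $\theta_1\xi_n+\theta_2\xi_{n+1}$ is symmetric and independent of $h$, with second moment $|\theta|^2$ and fourth moment $3|\theta|^4$. Thus, for functions bounded by $10$ on $\xcal_1$,
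\[
Z\ecal=P_{a,b}(\theta,h)+Q+\text{constant},
\]
\[
P_{a,b}(\theta,h)=\tfrac14\ebb h^4+\tfrac32(|\theta|^2-1)\ebb h^2+\tfrac34(|\theta|^2-1)^2+\tfrac a2(\theta_1-2)^2+\tfrac b2(\theta_2-2)^2 .
\]
Here $a$ is the unreleased weight of $J_n$, $b=a_{n+1}$, and $Q$ is a positive definite quadratic form in $c$ and the released residuals. Directly after (i), the formula holds with $\theta_2=0$ and $b=0$.

\emph{The traps.} For $a,b\ge0$, not both zero, put
\[
\theta(a,b)=\Big(\frac{2a}{a+\lambda},\frac{2b}{b+\lambda}\Big),\qquad\text{where $\lambda>0$ solves }\ \lambda=3\Big(\frac{4a^2}{(a+\lambda)^2}+\frac{4b^2}{(b+\lambda)^2}-1\Big).
\]
The right side decreases in $\lambda$ and has limit at least $9$ at $0$. So $\lambda$ exists, is unique, and depends continuously on $(a,b)$. We have $|\theta(a,b)|>1$, and both coordinates lie in $[0,2]$. The point $(\theta(a,b),0)$ is critical for $P_{a,b}$. The Hessian there is block diagonal, with blocks $\lambda I+6\theta\theta^\top+\mathrm{diag}(a,b)$ and $h\mapsto\lambda\ebb h^2$, so it is positive definite.

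Measure $(\theta,h)$ by the supremum of $|h+\theta_1\xi_n+\theta_2\xi_{n+1}|$. For fixed $n$ and $(a,b)$ in a compact set avoiding the origin, there are common constants $r\in(0,1/8]$ and $\gamma>0$ with the following property. On the closed ball of radius $r$ about $(\theta(a,b),0)$, the function $P_{a,b}$ is strictly convex, and on the sphere it exceeds its central value by at least $\gamma$. We take $\Omega_k$ to be the product of the open ball and $\{Q<\gamma\}$. Since $4\sqrt5+1/8<10$, the formula for $Z\ecal$ is valid on $\overline\Omega_k$, and the center $v_k$ is its only critical point.

We now verify \eqref{trap} for each enlargement.
\begin{itemize}
\item In (i), the old center is also the new center. For $n>1$, this is because the previous round ends at $\theta(0,a_n)$, which is $\theta(a_n,0)$ with its coordinates exchanged. The case $n=1$ is treated below.
\item In (ii), use the constants for $\{(a_n,b):0\le b\le a_n\}$. The old center is $(\theta(a_n,0),0)$ with $Q=0$. By continuity, \eqref{trap} holds if $a_{n+1}$ is small enough. Fix such an $a_{n+1}$.
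\item In (iii), use the constants for $\{(a,a_{n+1}):0\le a\le a_n\}$. Releasing a pair of weight $m$ changes $a$ by $m$, and the old center has $Q=\frac m2(\theta_1-2)^2\le2m$ in the new coordinates. By uniform continuity, \eqref{trap} holds at every release if $J_n$ has enough pairs.
\end{itemize}

On $\scal_1$ we have $Z\ecal(\theta e_1)=\ebb W(\theta\xi_1)+2(\theta-2)^2+\text{constant}$, which has second derivative at least $1$. Its minimizer $v_1$ is given by the first coordinate of $\theta(4,0)$, so it is the center after the first enlargement. Let $\Omega_1$ be a small interval about $v_1$. By Lemma \ref{lem:dyn} and strong convexity, SGD with $K_1=e_1\otimes e_1$ converges to $v_1$ a.s.

\emph{The kernel.} Put $K_{k+1}=K_k+\lambda_k\sum_ff\otimes f$, where $f$ runs over a basis of $\scal_{k+1}$ and $\lambda_k>0$ is small enough for Lemma \ref{lem:chain}. The limit $K$ is continuous and its RKHS contains every $\scal_k$, so it is universal. With probability at least $1-\epsilon$, every sufficiently late iterate is within $1/4$ on $\xcal_1$ of some $\theta_1\xi_n+\theta_2\xi_{n+1}$ with $|\theta|>1$.

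One of the two coefficients exceeds $1/\sqrt2$. Conditionally on the other variable, the sum takes four values at mutual distances greater than $1$, each with probability at least $1/18$. As $W$ has three critical points, one of these values is at distance at least $1/2$ from all of them. Since $\rx(\xcal_1)\ge1/9$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:reg} and Corollary \ref{cor:class}}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
We begin with Part (a). By Khintchine's theorem \citep[Sec.~V.9]{feller}, a symmetric unimodal law is a mixture of uniform laws on intervals $[-a,a]$ with $a\ge0$. For $v>0$, the mean of $\phi'(v-\cdot)$ under such a uniform law is $(\phi(v+a)-\phi(v-a))/(2a)>0$, or $\phi'(v)>0$ if $a=0$. By symmetry, $C_x'(u)(u-f^*(x))>0$ for $u\ne f^*(x)$. Fatou's lemma gives $C_x(u)\to\infty$ as $|u|\to\infty$. Now apply Theorem \ref{thm:main}(c), directly or through Proposition \ref{prop:uni}.

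For Part (b), take conditional expectations in $\phi(u-y)\le Au\phi'(u-y)+A\|\phi'\|_\infty|y|$. This gives the first condition in \eqref{growth}, and the second follows from it because $C_x(u)\to\infty$. Each $C_x$ is trap-free by the preceding paragraph, so Theorem \ref{thm:risk} applies.

For Part (c), we place a heavy atom at an accumulation point of $\xcal$. A sequence of light atoms with increasing outputs converges to it. Each light atom pulls the prediction at the heavy atom upward until the kernel separates the two, and then the next one takes over.

\emph{A moving well.} In case (T1), put $p=\phi'$ and $\beta=0$. In case (T2), put $\beta=c/2$ and $p(v)=e^{-\beta v}$. In both cases $p$ is eventually positive, nonincreasing and integrable, and $p(a+v)/p(a)\to e^{-\beta v}$ locally uniformly as $a\to\infty$. Also, $|\phi'|+|\phi''|$ has a bounded, nonincreasing and integrable majorant on $[0,\infty)$. Let $m=\sup\phi-\phi(1)$. For small $\delta>0$ and large $a_1$, put $a_j=a_1+(j-1)\delta$ and
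\[
F_n(u)=m\phi(u)+\delta\sum_{j\ge n}p(a_j)\phi(u-a_j).
\]
Define
\[
H(z)=\mu+\int_0^\infty e^{-\beta v}\phi'(z-v)\,dv,
\]
with $\mu=m$ in case (T1) and $\mu=0$ in case (T2). As $\delta\to0$ and $a_1\to\infty$,
\begin{equation}\label{limit}
F_n'(a_n+z)/p(a_n)\to H(z),\qquad F_n''(a_n+z)/p(a_n)\to H'(z),
\end{equation}
uniformly in $n$ and locally uniformly in $z$. Indeed, the term $m\phi$ contributes $\mu$ and $0$ in the two limits. The other terms are Riemann sums with weights $p(a_j)/p(a_n)\le1$, whose tails are controlled by the majorant.

In case (T1), $H(z)=\phi(z)-\phi(1)$. In case (T2), $H(z)=e^{-\beta z}\int_{-\infty}^ze^{\beta v}\phi'(v)\,dv$. This integral is negative at $z=0$ and increases to $2\int_0^\infty\sinh(\beta v)\phi'(v)\,dv>0$. In either case, there is $z_*>0$ with $H(z_*)=0$ and $H'(z_*)=\phi'(z_*)>0$. Choose $r\in(0,z_*)$ such that $H'>0$ on $[z_*-r,z_*+r]$, and put $I_n=[a_n+z_*-r,\,a_n+z_*+r]$.

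By \eqref{limit}, there is $D>0$ such that the following holds for all small $\delta$, all large $a_1$ and all $n$. The function $F_n$ is strictly convex on $I_n$, its minimizer $u_n$ there satisfies $|u_n-a_n-z_*|<r/4$, and $F_n\ge F_n(u_n)+Dp(a_n)$ at both endpoints. Fix $\delta<r/4$ so small that in addition, for all large $a_1$,
\begin{equation}\label{small}
\delta p(a_n)\sup\phi\le Dp(a_{n+1})\qquad\text{for all }n.
\end{equation}

\emph{The traps.} We first work on the input space $\{0,1,2,\ldots\}$. Input $0$ has weight $m$ and output $-u_1$. Input $j\ge1$ has weight $\delta p(a_j)$ and output $a_j-u_1$. Divide the weights by their sum $Z$. The probability of input $0$ tends to one as $a_1\to\infty$.

Let $\scal_n$ consist of the functions that are constant on $\{0\}\cup\{j\ge n\}$. Use the coordinates $u=w(0)+u_1$ and the residuals $d_j=w(j)-a_j+u_1$ for $1\le j<n$. Then
\[
Z\ecal=F_n(u)+\delta\sum_{1\le j<n}p(a_j)\phi(d_j).
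\]
Put $R=z_*+r$ and $\Omega_n=\{u\in\operatorname{int}I_n,\ |d_j|<R\text{ for }j<n\}$. The only critical point in $\overline\Omega_n$ is $v_n=(u_n,0,\ldots,0)$. In the coordinates of $\scal_{n+1}$, it has $u=u_n\in\operatorname{int}I_{n+1}$ and $d_n=u_n-a_n\in(0,R)$, so $v_n\in\Omega_{n+1}$. Moreover, $u_{n+1}\in I_n$ and $0<u_{n+1}-a_n<R$. Therefore
\[
Z\ecal(v_n)=F_n(u_n)\le F_n(u_{n+1})<F_{n+1}(u_{n+1})+\delta p(a_n)\phi(R).
\]
The right side is at most $Z\ecal$ at every point of $\partial\Omega_{n+1}$. If some $|d_j|=R$, this follows from $p(a_j)\ge p(a_n)$. If $u$ is an endpoint of $I_{n+1}$, it follows from \eqref{small}. This proves \eqref{trap}.

\emph{The start.} Let $q_0$ be an accumulation point of $\xcal$, and let $K_1$ be the constant kernel $k_0=K(q_0,q_0)$. For SGD with $K_1$, the coordinate $U_t=w_t(0)+u_1$ starts at $u_1$. Let $\varsigma^2$ be the supremum, over $u\in I_1$, of the second moment of the sampled loss derivative. Since $(u-u_1)F_1'(u)\ge0$ on $I_1$,
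\[
\ebb_t(U_{t+1}-u_1)^2\le(U_t-u_1)^2+\eta_t^2k_0^2\varsigma^2\qquad\text{while }U_t\in I_1 .
\]
By stopping at the first exit, the probability of ever leaving $\Omega_1$ is at most $(3r/4)^{-2}k_0^2\varsigma^2\sum_t\eta_t^2$. Now $\varsigma^2\le\sup_{I_1}(\phi')^2+\|\phi'\|_\infty^2(1-m/Z)$, which tends to zero as $a_1\to\infty$. Fix $a_1$ so that the exit probability is less than $\epsilon$ and $m/Z\ge1-\epsilon$.

\emph{Placing the inputs.} Choose distinct points $q_1,q_2,\ldots\in\xcal\setminus\{q_0\}$ successively. Put $K_n(i,j)=K(\pi_n(i),\pi_n(j))$, where $\pi_n(j)=q_j$ for $j<n$ and $\pi_n(j)=q_0$ for $j\ge n$. By strict positive definiteness, $K_n$ has RKHS $\scal_n$. By uniform continuity of $K$, we can take $q_n$ so close to $q_0$ that $\|K_{n+1}-K_n\|_\infty$ is as small as Lemma \ref{lem:chain} requires.

The limit kernel is $K(q_i,q_j)$. Its SGD iterates are the values at the points $q_j$ of SGD in $\hcal_K$, for the distribution transported by $j\mapsto q_j$. As $a_n\to\infty$, Lemma \ref{lem:chain} gives $w_t(q_0)\to\infty$ with probability at least $1-\epsilon$. On this event, $\liminf_t\ecal(w_t)\ge(m/Z)\sup\phi\ge(1-\epsilon)\sup\phi$.
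\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:class}]
Write $\pi=\pbb(y=1\mid x)$. Then $C_x=-\pi\log\sigma-(1-\pi)\log(1-\sigma)$ and $C_x'=\sigma'(\sigma-\pi)/(\sigma(1-\sigma))$. A critical point satisfies $\sigma(u)=\pi$ and is a global minimizer. A finite limit at infinity occurs only for $\pi\in\{0,1\}$, and it then equals $0=\inf C_x$. Hence $C_x$ is trap-free. By Pinsker's inequality, $C_x(u)-\inf C_x\ge2(\sigma(u)-\pi)^2$. The claim follows from Theorem \ref{thm:main}(b) and $|\sigma-\pi|\le1$.
\end{proof}

\section{Conclusion}
For Sobolev kernels, the long-run behavior of unregularized SGD with a nonconvex loss is controlled by the critical values of the one-dimensional conditional risks. This gives Bayes consistency without convexity or a PL inequality. The reduction can fail for a universal kernel, and critical values at infinity cannot be ignored. It remains open whether Theorem \ref{thm:main} holds for the Gaussian kernel or for singular continuous marginals, whether it holds for the last iterate, and whether local maxima can be removed from $V$ when the noise is nondegenerate.

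\end{document}
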